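# Global Convergence and Dynamic Regret Bound for Target Tracking Based on Unsynchronized Time-of-Arrival Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*— Locating a target from arrival times with an unknown clock offset is the basic problem of satellite positioning and time-difference-of-arrival (TDOA) localization. Its maximum-likelihood (ML) loss is non-convex, and descent methods can stall at spurious minima or drift to infinity. We show that one extra coordinate removes both obstacles. For exact data and every anchor geometry, gradient descent with step size 1/8 drives the lifted loss to zero from every point whose extra coordinate is non-zero. If the anchors are coplanar, as in the classical model of earthquake location, this holds for the original loss. For small noise and any identifiable target, a quadratic penalty on the extra coordinate makes the ML estimate the only local minimizer. We then give an online gradient method that tracks a moving target from any initial point, under arbitrary noise, clock offsets, and motion among identifiable locations. Its dynamic regret is at most a constant times the sum of the squared initial error, the squared displacements, and the noise energy. To our knowledge, these are the first guarantees of global optimality for gradient descent on the ML loss with an unknown clock offset.**

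## I. Introduction

In satellite navigation, passive surveillance, and seismology, one observes the distances from a target to several anchors only up to a common unknown offset. The standard procedure goes back to Geiger [1] (see also [2]): minimize the sum of squared timing residuals by a local iterative method. Under Gaussian noise, this sum is the *maximum-likelihood* (ML) loss. It is non-convex, and a poorly initialized method may converge to a wrong location or diverge.

The same difficulty arises in tracking. For synchronized time-of-arrival (TOA) measurements, Pun and So [3], [4] bounded the dynamic regret and tracking error of *online gradient descent* (OGD) by keeping the iterates in a region of strong convexity. This requires accurate initialization, small noise, slow motion, and a target that avoids the anchors. They asked in [3] whether the restrictions on noise and motion can be dropped, and whether the analysis extends to the unsynchronized, or *time-difference-of-arrival* (TDOA), setting. For TDOA, the ML loss is known to be locally strongly convex [5], and several methods converge to its critical points [6], [7]. The global guarantees that we know of come from squaring the measurement equations [8]–[10], which changes the estimator. The resulting estimate is then used to initialize or linearize a local method [5], [11].

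In this work, we keep the ML residuals and let the estimate move in one extra dimension. This device is due to Sidorenko et al. [12]. They proved that it removes the spurious minima of the squared-range TOA loss, and they tested it numerically on the ML TOA loss and on TDOA self-calibration [13]. Related theorems hold for squared distances in sensor networks [14], [15]. When the offset is known, the lifted ML loss becomes convex after a change of variables, as in the usual convex relaxation (cf. [16]). An unknown offset destroys this argument, because the relevant quadratic form becomes indefinite.

Our main contribution is a global theory for the case of an unknown offset, which we develop in two steps. First, we study a static target. For exact data, we construct a path from any point to the true location along which *all* residuals shrink together. We use the derivative along this path to prove that plain gradient descent converges globally and that, under small noise, a penalized loss has the ML estimate as its only local minimizer. Second, we show that an online version of the method contracts the error in every round, wherever the iterate is. This gives a dynamic regret bound for TDOA tracking in which identifiability of the target replaces all four restrictions of [3].

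Section II formulates the problem. Sections III and IV treat static and moving targets, respectively, and Section V gives two examples. The results of Section III are proved in the Appendix. Throughout, $\|\cdot\|$ is the Euclidean norm. For $y\in\mathbb R^m$, we write $\langle y\rangle=\frac1m\sum_i y_i$ and $\operatorname{sd}(y)=\langle(y-\langle y\rangle)^2\rangle^{1/2}$. Operations on quantities indexed by the anchors are entrywise.

## II. Problem Formulation and Preliminaries

Let $a_1,\dots,a_m\in\mathbb R^n$ be the anchors, and let the target location $x_t^\star$ lie in a known compact convex set $\mathcal X$ of diameter $D>0$. The set $\mathcal X$ may contain anchors. We observe

$$r_i^t=\|x_t^\star-a_i\|+b_t^\star+w_i^t,\qquad i=1,\dots,m;\ t=1,\dots,T,$$

where the offsets $b_t^\star$ and the noise terms $w_i^t$ are unknown and arbitrary.

We identify $a_i$ with $(a_i,0)\in\mathbb R^{n+1}$. For $p=(x,z)\in\mathbb R^n\times\mathbb R$, set $d_i(p)=\|p-a_i\|$ and define the *lifted loss*

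$$f_t(p):=\min_{b\in\mathbb R}\big\langle(d(p)+b-r^t)^2\big\rangle=\operatorname{sd}(d(p)-r^t)^2.\tag{1}$$

Under independent Gaussian noise of equal variance, an ML estimate is a point $\hat x_t\in\arg\min_{x\in\mathcal X}f_t(x,0)$. Unequal variances are handled by making $\langle\cdot\rangle$ a weighted average, which changes none of the proofs of our theorems. An online method chooses $x_t$ before seeing $r^t$, and its *dynamic regret* is

$$\operatorname{regret}(T):=\sum_{t=1}^T\big(f_t(x_t,0)-f_t(\hat x_t,0)\big).$$

For $\alpha\in(0,1]$, we call $x^\star\in\mathcal X$ *$\alpha$-identifiable* if

$$\operatorname{sd}\big(d(x,0)-d(x^\star,0)\big)\ge\alpha\|x-x^\star\|\quad\text{whenever }\|x-x^\star\|\le3D.\tag{2}$$

Suppose that $x^\star$ is not an anchor. By compactness, (2) holds for some $\alpha$ exactly when no other point of this ball has the same range differences and the Fisher information matrix at $x^\star$ is nonsingular. See [10] for a geometric description of when the solution is unique.

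## III. Global Landscape of TDOA-Based Static Target Localization

We now drop the index $t$ and begin with exact data $r=d(p^\star)+b^\star$, where $p^\star=(x^\star,z^\star)$. The model of Section II has $z^\star=0$. Allowing $z^\star\ne0$ also covers a source observed by coplanar anchors, such as an earthquake below surface stations in a homogeneous medium. In that case, $z$ is a physical coordinate and (1) is the original ML loss.

**Theorem 1:** Suppose that the data are exact.

1. Every $(p,b)\in\mathbb R^{n+1}\times\mathbb R$ is joined to $((x^\star,\pm z^\star),b^\star)$ by a continuous path along which each $|d_i(p)+b-r_i|$ is non-increasing.
2. Suppose that the anchors are not collinear, and let $\psi_1,\dots,\psi_m$ be any strictly increasing functions. Then, every local minimizer of $\sum_i\psi_i(|d_i(p)+b-r_i|)$ has all residuals equal to zero.

Thus, spurious minima are absent for least squares, for least absolute deviations, and even for non-convex robust losses. After a possible initial shift of $b$, the path is given by the following formulas, with $s$ decreasing from 1 to 0:

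$$\begin{aligned}x(s)&=x^\star+s(x-x^\star),\qquad b(s)=b^\star+s(b-b^\star),\\ z(s)^2&=sz^2+(1-s)(z^\star)^2+s(1-s)\big(\|x-x^\star\|^2-(b-b^\star)^2\big).\end{aligned}\tag{3}$$

This is a straight line in Bancroft's variables $(x,b,\|p\|^2-b^2)$ [8]. It can be viewed as a space-time analog of the monotone motions through extra dimensions used in [17].

To analyze algorithms, we need an infinitesimal version of Theorem 1. With $d=d(p)$, define

$$\begin{gathered}\rho=d(p^\star),\qquad\beta=\langle\rho-d\rangle,\qquad e=d-\rho+\beta,\qquad g(p)=\langle e^2\rangle,\\ \Phi=\|x-x^\star\|^2+z^2+(z^\star)^2-\beta^2.\end{gathered}$$

Here, $\langle e\rangle=0$, and $g$ is the loss (1) for exact data. If $p$ is not an anchor, we also set

$$u_i=\frac{p-a_i}{d_i},\qquad\lambda=\Big\langle\frac ed\Big\rangle,\qquad\kappa=\frac{d+\rho+\beta}{d}.$$

Then $\nabla g=2\langle eu\rangle$, and $\lambda$ is the derivative of $g$ with respect to $z^2$.

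**Lemma 1:** Suppose that $p$ is not an anchor. Then, we have $e_i\le2d_i$, $\kappa_i\ge\max_je_j/d_i\ge0$, and $\Phi\ge0$. Moreover,

$$g(p+h)\le g(p)+\nabla g(p)^Th+2\|h\|^2\quad\text{for all }h\in\mathbb R^{n+1},\tag{4}$$

and every $\phi\in\mathbb R^m$ with $\langle\phi\rangle=0$ satisfies

$$2\langle\phi u\rangle^T(x-x^\star,z)=\langle\kappa e\phi\rangle+\Phi\langle\phi/d\rangle.\tag{5}$$

Taking $\phi=e$ in (5) shows that $\lambda<0$ at every critical point with $g>0$. Such a point therefore has $z=0$ and is unstable in the $z$-direction. This does not yet rule out escape to infinity, since $g$ is bounded. Our first main result deals with both possibilities.

**Theorem 2:** Let the anchors and $p^\star$ be arbitrary, and let $0<\eta\le1/8$. For every $p_0$ with $z_0\ne0$, the iterates $p_{k+1}=p_k-\eta\nabla g(p_k)$ are well defined and satisfy $g(p_k)\to0$. If the matrix with rows $(a_i^T,\rho_i,1)$ has rank $n+2$, then $x_k\to x^\star$ and $|z_k|\to|z^\star|$.

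The step size does not depend on the geometry, and no initial point with $z_0\neq0$ is excluded. The rank condition is the typical situation when $m\ge n+2$ [10]. However, it can fail for an identifiable target (see Example 2). To cover every identifiable target, as well as noisy data, we return to $z^\star=0$ and penalize the extra coordinate, as is done in molecular distance geometry [18]. For $\mu>0$, let

$$F(p):=f(p)+\mu z^2,\qquad G(p):=g(p)+\mu z^2.$$

We write $N=\|p-p^\star\|$ and $Q=\|x-x^\star\|^2-\beta^2$, so that $\Phi=N^2-\beta^2=Q+z^2$.

**Proposition 1:** Let $x^\star$ be $\alpha$-identifiable, $z^\star=0$, $0<\mu\le(\alpha/8)^6$, and $\nu:=\mu\alpha^2/32$. Then, every $p\in\mathcal X\times\mathbb R$ satisfies

$$\alpha N\le\sqrt g+2|z|,\qquad\alpha^2N\le16d_i-4e_i\quad(i=1,\dots,m).\tag{6}$$

If $p$ is not an anchor, then

$$\tfrac12\langle\kappa e^2\rangle+\mu(z^2-Q)\ge\nu N^2.\tag{7}$$

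This leads to our second main result, which concerns noisy data.

**Theorem 3:** Under the setting of Proposition 1, let $K:=66/(\alpha^2\sqrt\mu)$.

1. For any noise $w$, every local minimizer $p$ of $F$ on $\mathcal X\times\mathbb R$ satisfies $\|p-p^\star\|\le K\|w\|_\infty$.
2. If $20K\|w\|_\infty<\mu\min_i\|x^\star-a_i\|$, then the ML estimate $\hat x$ is unique, and $(\hat x,0)$ is the only local minimizer of $F$ on $\mathcal X\times\mathbb R$.

The hypothesis of part 2 is a quantitative form of the usual assumption $|w_i|\ll\|x^\star-a_i\|$, under which [3] and [5] establish local strong convexity. Here the conclusion is global. Note also that the lifting and the penalty leave the ML estimate unchanged.

## IV. Dynamic Regret of Lifted OGD for TDOA-Based Target Tracking

Gradient descent never leaves the hyperplane $z=0$ once it is there, and it escapes slowly when $z$ is small. This matters when the target moves abruptly after a quiet period. We therefore keep $z$ above a small multiple of the current residual. Let $F_t(p)=f_t(p)+\mu z^2$, and let $\mathcal P$ be the projection onto $\mathcal X\times[0,\infty)$. Starting from $p_1=(x_1,0)$ with any $x_1\in\mathcal X$, *lifted OGD* computes

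$$\tilde p_t=\Big(x_t,\ \max\big\{z_t,\ \epsilon\sqrt{f_t(p_t)}\big\}\Big),\qquad p_{t+1}=\mathcal P\big(\tilde p_t-\eta\nabla F_t(\tilde p_t)\big).\tag{8}$$

Each round costs $O(mn)$ operations and one projection. The gradient in (8) always exists. Indeed, if $\tilde z_t=0$, then $F_t$ is the square of a Lipschitz function that vanishes at $\tilde p_t$, so its gradient there is zero.

Let $G_t$ be the function $G$ for the target $x_t^\star$, and set

$$V_t=\sqrt{G_t},\qquad\omega_t=\operatorname{sd}(w^t),\qquad v_t=\|x_{t+1}^\star-x_t^\star\|.$$

We first record three consequences of Section III. They hold on $\mathcal X\times[0,\infty)$ under the setting of Proposition 1, with $\eta\le1/8$ and the index $t$ omitted.

1) Since $\sqrt g$ is 1-Lipschitz, $V$ is $\sqrt2$-Lipschitz. Together with (6), this gives
$$\tfrac13\alpha\sqrt\mu\,N\le V\le\sqrt2N.\tag{9}$$

2) Let $z>0$ and $p^\circ=\mathcal P(p-\eta\nabla G(p))$. By (4) and the definition of the projection, every $p'\in\mathcal X\times[0,\infty)$ satisfies
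$$G(p^\circ)\le G(p)+\nabla G(p)^T(p'-p)+\frac1{2\eta}\|p'-p\|^2.\tag{10}$$

3) For $z>0$, the derivative of $G$ with respect to $z^2$ is $\Lambda:=\lambda+\mu\le3$. By (5) and (7),
$$\nabla G(p)^T(p-p^\star)=\langle\kappa e^2\rangle+\mu(z^2-Q)+\Phi\Lambda\ge\nu N^2+\Phi\Lambda.\tag{11}$$

Since $0\le\Phi\le N^2$, inequality (11) says that $G$ decreases either toward the target or in the upward direction. We now turn this alternative into a contraction.

**Proposition 2:** Let $x_t^\star$, $\mu$, and $\nu$ be as in Proposition 1. Suppose that $0<\eta\le1/8$ and $0<\epsilon\le\eta\nu/8$, and set $\gamma:=\eta\nu^2\epsilon^2/64$. Then, for every $p_t\in\mathcal X\times[0,\infty)$ and every $w^t$,

$$V_t(p_{t+1})\le(1-\gamma)V_t(p_t)+6\omega_t.$$

*Proof:* We omit the index $t$ and write $p^+=p_{t+1}$ and $V_0=V(p)$. Note that $|\sqrt f-\sqrt g|\le\omega$. If $\tilde z=0$, then $p^+=p$ and $V_0\le\omega$, so we may assume that $\tilde z>0$. Let $p^\circ=\mathcal P(\tilde p-\eta\nabla G(\tilde p))$. Since $\nabla F-\nabla G=-2\langle(w-\langle w\rangle)u\rangle$ has norm at most $2\omega$, we have

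$$V(p^+)\le V(p^\circ)+\omega.$$

Suppose first that $V_0\le4\omega$. Then $\tilde z-z\le5\epsilon\omega$, and (10) with $p'=\tilde p$ gives $V(p^\circ)\le V(\tilde p)\le5\omega$. Hence $V(p^+)\le6\omega$.

It remains to show that $V(p^\circ)\le(1-\gamma)V_0$ when $V_0>4\omega$. In this case,

$$\tilde z\ge\epsilon V_0/4,\qquad\tilde z^2-z^2\le4\epsilon^2V_0^2.\tag{12}$$

The first bound holds because either $z\ge V_0/2$ or $\sqrt{g(p)}\ge V_0/2$. The second follows from $\sqrt{f(p)}\le2V_0$. By (9), we also have $N^2\ge V_0^2/2$ on the vertical segment from $p$ to $\tilde p$.

*Case 1: $\Lambda(\tilde p)>-\nu/2$.* Since $\Lambda\le3$, (12) gives $G(\tilde p)\le(1+12\epsilon^2)V_0^2$. By (11), we have $\nabla G(\tilde p)^T(\tilde p-p^\star)\ge\frac\nu2\|\tilde p-p^\star\|^2$. Applying (10) at $\tilde p$ with $p'=\tilde p-\frac{\eta\nu}2(\tilde p-p^\star)$ yields

$$G(p^\circ)\le G(\tilde p)-\frac{\eta\nu^2}8\|\tilde p-p^\star\|^2\le\Big(1+12\epsilon^2-\frac{\eta\nu^2}{16}\Big)V_0^2\le\Big(1-\frac{\eta\nu^2}{32}\Big)V_0^2,$$

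where we used $\epsilon^2\le\eta\nu^2/512$.

*Case 2: $\Lambda(\tilde p)\le-\nu/2$.* We claim that $G(\tilde p)\le G(p)$. At interior points of the vertical segment, every index with $e_i>0$ satisfies $e_i\le2d_i$ by Lemma 1 and $d_i\ge\alpha^2N/16$ by (6). Therefore,

$$\frac{\partial\Lambda}{\partial(z^2)}=\frac12\operatorname{sd}(1/d)^2-\frac12\Big\langle\frac e{d^3}\Big\rangle\ge-\frac{256}{\alpha^4N^2}\ge-\frac{512}{\alpha^4V_0^2}.$$

By (12), we have $\Lambda\le-\nu/2+2^{11}\epsilon^2/\alpha^4$ along the segment. This is negative because $\epsilon^2\le\nu^2\le2^{-23}\alpha^8\nu$, which proves the claim. Now, apply (10) at $\tilde p$ with $p'=\tilde p-(0,2\eta\tilde z\Lambda(\tilde p))$ to get

$$G(p^\circ)\le V_0^2-2\eta\tilde z^2\Lambda(\tilde p)^2\le\Big(1-\frac{\eta\nu^2\epsilon^2}{32}\Big)V_0^2.$$

In both cases, $G(p^\circ)\le(1-2\gamma)V_0^2\le(1-\gamma)^2V_0^2$. ∎

We can now state our third main result. The passage from contraction to regret is standard; cf. [19].

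**Theorem 4:** Suppose that $x_1^\star,\dots,x_T^\star$ are $\alpha$-identifiable, and choose $\mu,\eta,\epsilon,\gamma$ as in Proposition 2. For every $x_1\in\mathcal X$ and all offsets and noise, the iterates of (8) satisfy

$$\|x_t-x_t^\star\|\le\frac3{\alpha\sqrt\mu}\Big((1-\gamma)^{t-1}\|x_1-x_1^\star\|+\sum_{k=1}^{t-1}(1-\gamma)^{t-1-k}(v_k+6\omega_k)\Big).\tag{13}$$

Moreover, for an absolute constant $C$,

$$\operatorname{regret}(T)\le\frac C{\alpha^2\mu\gamma^2}\Big(\|x_1-x_1^\star\|^2+\sum_{t=1}^{T-1}v_t^2+\sum_{t=1}^T\omega_t^2\Big).\tag{14}$$

*Proof:* Moving the target by $v_t$ changes each true range by at most $v_t$, so $V_{t+1}\le V_t+v_t$ pointwise. Proposition 2 then gives

$$V_{t+1}(p_{t+1})\le(1-\gamma)V_t(p_t)+v_t+6\omega_t.$$

Since $V_1(p_1)\le\|x_1-x_1^\star\|$, iterating and using (9) proves (13). The right-hand side of (13) is a convolution with a geometric sequence whose sum is at most $1/\gamma$. By Young's inequality,

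$$\sum_{t=1}^T\|x_t-x_t^\star\|^2\le\frac9{\alpha^2\mu\gamma^2}\Big(\|x_1-x_1^\star\|^2+\sum_{t=1}^{T-1}(v_t+6\omega_t)^2\Big).$$

Finally, $f_t(x_t,0)\le(\|x_t-x_t^\star\|+\omega_t)^2$ and $f_t(\hat x_t,0)\ge0$, which gives (14). ∎

With the largest admissible parameters, the constants in Theorem 4 depend only on $\alpha$ and are polynomial in $1/\alpha$, although they are very conservative. The target may pass arbitrarily close to an anchor as long as (2) holds. For zero-mean noise of variance $\sigma^2$, the expected regret is $O(1+\sum_tv_t^2+T\sigma^2)$. For comparison, the local bound in [3] for synchronized measurements is $O(1+\sum_tv_t+T\sigma)$.

Identifiability cannot be dispensed with. A static target at $x^\star$ with noise $d(x,0)-d(x^\star,0)$ produces the same data as a noiseless target at $x$. Hence, if any method satisfies a bound of the form (13) for all trajectories in $\mathcal X$, then the inequality in (2) holds for some $\alpha$ and all $x,x^\star\in\mathcal X$. Our assumption adds only the larger range of $x$.

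For a fixed geometry, the motion and noise terms in (14) also have the right order. Suppose that there is no noise and that the $x_t^\star$ are drawn independently and uniformly from two $\alpha$-identifiable points at distance $v$. Then every online method with values in $\mathcal X$ has expected regret at least $\alpha^2Tv^2/4$. Next, consider a static identifiable target in the interior of $\mathcal X$, away from the anchors, under independent Gaussian noise. Since $x_t$ is independent of $w^t$, we have $\mathbb Ef_t(x_t,0)\ge\mathbb Ef_t(x^\star,0)$. Linearizing at $x^\star$ and applying Fatou's lemma shows that the latter exceeds $\mathbb Ef_t(\hat x_t,0)$ by at least $(n/m-o(1))\sigma^2$ as $\sigma\to0$.

## V. Examples

We give two analytic examples that explain the roles of the extra coordinate and the penalty. Both have a static target, exact data, and $\mathcal X=[-2,2]^2$. In both, the Fisher information matrix is nonsingular because three distinct unit vectors in the plane are affinely independent.

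**Example 1.** Take the anchors $(-1,0)$, $(0,0)$, $(1,0)$, $(2,\tau)$ and the target $x^\star=(0,1)$. The matrix in Theorem 2 has determinant $\pm(2\sqrt2-2)\tau$. Hence, for $\tau\ne0$, the solution is unique and $x^\star$ is identifiable. For $\tau=0$, the mirror point $(0,-1)$ is a zero of $f(\cdot,0)$ with positive definite Hessian. By the implicit function theorem, a nondegenerate local minimizer persists near it for small $\tau\ne0$, and its loss is positive by uniqueness. Ordinary OGD with $\eta\le1/8$, started near this minimizer, converges to it and incurs regret linear in $T$. The regret of (8) is bounded from every initial point.

**Example 2.** Take the four anchors $(\pm1,\pm1)$ and the target $x^\star=(c,0)$ with $0<c<1$. The lifted loss vanishes exactly at the points $(y,0,z)$ at which

$$\sqrt{(y+1)^2+1+z^2}-\sqrt{(y-1)^2+1+z^2}$$

takes its true value. For $z=0$, this expression is strictly increasing in $y$, so $x^\star$ is identifiable. In $\mathbb R^3$, however, the zeros form a branch of a hyperbola, so lifting alone does not recover $x^\star$. The linear system obtained by squaring the measurement equations is singular as well. Theorems 3 and 4 still apply, because the penalty selects the correct point of the hyperbola.

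## VI. Conclusion and Future Work

We have shown that one extra coordinate makes least-squares positioning with an unknown clock offset globally solvable by gradient descent. For exact data, the loss tends to zero for every anchor geometry. For an identifiable target and small noise, the penalized loss has the ML estimate as its only local minimizer. The corresponding online method has a dynamic regret bound that places no restriction on initialization, speed, or noise level.

Theorem 2 gives no convergence rate, and the dependence on $\alpha$ in Theorems 3 and 4 is unlikely to be sharp. Improving these bounds and testing (8) numerically with less conservative parameters are natural next steps. It would also be interesting to know whether Theorem 1 survives when the propagation speed is unknown.

## References

[1] L. Geiger, "Probability method for the determination of earthquake epicenters from the arrival time only," *Bulletin of St. Louis University*, vol. 8, 1912.

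[2] W. H. Foy, "Position-location solutions by Taylor-series estimation," *IEEE Transactions on Aerospace and Electronic Systems*, vol. 12, no. 2, 1976.

[3] Y.-M. Pun and A. M.-C. So, "Dynamic regret bound for moving target tracking based on online time-of-arrival measurements," in *Proc. 59th IEEE Conference on Decision and Control*, 2020.

[4] Y.-M. Pun and A. M.-C. So, "Local strong convexity of source localization and error bound for target tracking under time-of-arrival measurements," *IEEE Transactions on Signal Processing*, vol. 70, 2022.

[5] H. Liu, Y.-M. Pun, and A. M.-C. So, "Local strong convexity of maximum-likelihood TDOA-based source localization and its algorithmic implications," in *Proc. IEEE CAMSAP*, 2017.

[6] A. Beck and D. Pan, "On the solution of the GPS localization and circle fitting problems," *SIAM Journal on Optimization*, vol. 22, no. 1, 2012.

[7] E. Gur, A. Amar, and S. Sabach, "Direct, fast and convergent solvers for the non-convex and non-smooth TDoA localization problem," *Digital Signal Processing*, vol. 139, 2023.

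[8] S. Bancroft, "An algebraic solution of the GPS equations," *IEEE Transactions on Aerospace and Electronic Systems*, vol. 21, no. 1, 1985.

[9] A. Beck, P. Stoica, and J. Li, "Exact and approximate solutions of source localization problems," *IEEE Transactions on Signal Processing*, vol. 56, no. 5, 2008.

[10] M. Boutin and G. Kemper, "Global positioning: The uniqueness question and a new solution method," arXiv:2310.09261, 2023.

[11] T. A. Johansen, T. I. Fossen, and G. C. Goodwin, "Three-stage filter for position estimation using pseudorange measurements," *IEEE Transactions on Aerospace and Electronic Systems*, vol. 52, no. 4, 2016.

[12] J. Sidorenko, L. Doktorski, V. Schatz, N. Scherer-Negenborn, and M. Arens, "Improved time of arrival measurement model for non-convex optimization," arXiv:1801.03266, 2018.

[13] J. Sidorenko, V. Schatz, D. Bulatov, N. Scherer-Negenborn, M. Arens, and U. Hugentobler, "Self-calibration for the time difference of arrival positioning," *Sensors*, vol. 20, 2020.

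[14] C. Criscitiello, A. D. McRae, Q. Rebjock, and N. Boumal, "Sensor network localization has a benign landscape after low-dimensional relaxation," arXiv:2507.15662, 2025.

[15] L. Yan and H. Zhao, "One extra dimension suffices for the complete-graph squared-stress," arXiv:2610.06531, 2026.

[16] A. Beck, M. Teboulle, and Z. Chikishev, "Iterative minimization schemes for solving the single source localization problem," *SIAM Journal on Optimization*, vol. 19, no. 3, 2008.

[17] K. Bezdek and R. Connelly, "Pushing disks apart—the Kneser–Poulsen conjecture in the plane," *Journal für die reine und angewandte Mathematik*, vol. 553, 2002.

[18] G. M. Crippen and T. F. Havel, *Distance Geometry and Molecular Conformation*, Research Studies Press, 1988.

[19] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," in *Proc. 55th IEEE Conference on Decision and Control*, 2016.

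## Appendix

**Proof of Theorem 1:** Since $d$ is even in $z$, we may assume that $z,z^\star\ge0$. Let $N=\|p-p^\star\|$. In this proof only, $\beta:=b-b^\star$ is arbitrary, and the residuals are $e_i=d_i-\rho_i+\beta$.

We have $|d_i-\rho_i|\le N$. Hence, if $|\beta|>N$, all residuals have the sign of $\beta$, and reducing $|\beta|$ to $N$ strictly reduces their magnitudes. We may therefore assume that $|\beta|\le N$. The path (3) is then well defined, because

$$z(s)^2=\big(sz+(1-s)z^\star\big)^2+s(1-s)(N^2-\beta^2).$$

We take the non-negative root, so that $z(s)\ge sz$. Along the path, $d_i(s)^2=sd_i^2+(1-s)\rho_i^2-s(1-s)\beta^2$, or equivalently,

$$d_i(s)^2-(\rho_i-s\beta)^2=s\big(d_i^2-(\rho_i-\beta)^2\big).\tag{15}$$

Let $e_i(s)=d_i(s)-\rho_i+s\beta$. If the polynomial $d_i(s)^2$ vanishes identically, then so does $e_i(s)$. Otherwise, it has finitely many zeros, and away from them differentiating (15) gives

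$$\frac{\mathrm d}{\mathrm ds}e_i(s)^2=\frac{d_i(s)+\rho_i+s\beta}{s\,d_i(s)}\,e_i(s)^2,\qquad0<s<1.\tag{16}$$

By the triangle inequality and $z(s)+z^\star\ge s(z+z^\star)$,

$$d_i(s)+\rho_i\ge\|p(s)-(x^\star,-z^\star)\|\ge sN\ge s|\beta|.$$

Thus (16) is non-negative, which proves part 1.

For part 2, suppose that some residual is non-zero. If $|\beta|>N$, shifting $b$ strictly decreases the loss. Otherwise, $N>0$, and we claim that some index has $e_i\ne0$ and $d_i+\rho_i+\beta>0$. If $\beta>-N$, any non-zero residual will do. If $\beta=-N$, choose an anchor off the line through $p$ and $p^\star$, for which both triangle inequalities are strict. By (16), this residual strictly decreases in magnitude as $s$ decreases from 1, while no other residual increases. Hence $(p,b)$ is not a local minimizer. ∎

**Proof of Lemma 1:** The triangle inequality gives $\rho_j-\rho_i\le\|a_i-a_j\|\le d_i+d_j$ and $d_i-d_j\le\|a_i-a_j\|\le\rho_i+\rho_j$. Hence, at every point $p$,

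$$e_i-e_j\le2\min\{d_i,\rho_j\}.\tag{17}$$

Averaging over $j$ gives $e_i\le2d_i$. We also get $d_j+\rho_j+\beta=2\rho_j+e_j\ge\max_ie_i\ge0$, which is the bound on $\kappa$. Finally, $\beta^2\le\|x-x^\star\|^2+(|z|-|z^\star|)^2$, so $\Phi\ge0$.

To prove (4), let $\delta_i=d_i(p+h)-d_i$. Then $2d_i\delta_i+\delta_i^2=2d_iu_i^Th+\|h\|^2$ and $|\delta_i|\le\|h\|$. It follows that

$$(e_i+\delta_i)^2=e_i^2+2e_iu_i^Th+\frac{e_i}{d_i}\big(\|h\|^2-\delta_i^2\big)+\delta_i^2\le e_i^2+2e_iu_i^Th+2\|h\|^2.$$

Since $g(p+h)\le\langle(e+\delta)^2\rangle$, averaging gives (4).

To prove (5), we use the law of cosines and $(d_i+\beta)^2-\rho_i^2=\kappa_id_ie_i$ to write

$$2(p-a_i)^T(x-x^\star,z)=d_i^2-\rho_i^2+\beta^2+\Phi=\kappa_id_ie_i-2\beta d_i+\Phi.$$

Multiply by $\phi_i/d_i$ and average. The middle term vanishes because $\langle\phi\rangle=0$. ∎

**Proof of Theorem 2:** By symmetry and translation, assume that $z_0>0$ and $x^\star=0$. Since $\lambda\le2$, we have

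$$z_{k+1}=(1-2\eta\lambda(p_k))z_k\ge z_k/2>0,$$

so the iterates avoid the anchors. By (4), $g(p_{k+1})\le g(p_k)-\frac\eta2\|\nabla g(p_k)\|^2$. Hence $g(p_k)$ decreases to a limit $L$, and $\sum_k\|\nabla g(p_k)\|^2<\infty$.

Suppose that $L>0$. Write $R=1+\|p\|$, and let $c,C,c',C'$ denote positive constants independent of $k$. The vector $e$ is bounded, because $|e_i-e_j|\le2\|a_i-a_j\|$. At each iterate, $L\le\langle e^2\rangle\le2\|e\|_\infty\max_je_j$, so $\max_je_j$ is bounded away from zero. Also, $\beta=-\|p\|+O(1)$. Lemma 1 therefore shows that every iterate satisfies

$$\nabla g(p)^Tp\ge\frac cR+\Phi\lambda,\qquad0\le\Phi\le CR.\tag{18}$$

Next, we describe $g$ near infinity. Let $A$ be the matrix with rows $a_i^T$. On the unit ball of $\mathbb R^n$, define

$$g_\infty(\xi)=\operatorname{sd}(A\xi+\rho)^2,\qquad\ell(\xi)=-\tfrac12\xi^T\nabla g_\infty(\xi).$$

The function $g_\infty$ is convex. Denote its minimum over the ball by $L_\infty$. As $R\to\infty$, with $\xi=x/\|p\|$, we have

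$$d_i=\|p\|-a_i^T\xi+O(R^{-1}),\qquad\frac1{d_i}=\frac1{\|p\|}+\frac{a_i^T\xi}{\|p\|^2}+O(R^{-3}).$$

Using $\langle e\rangle=0$, $\nabla_xg=2\lambda x-2\langle ea/d\rangle$, and $\partial_zg=2\lambda z$, we obtain for $z>0$

$$\begin{gathered}g=g_\infty(\xi)+O(R^{-1}),\qquad R^2\lambda=\ell(\xi)+O(R^{-1}),\\ R\nabla g=\Big(\nabla g_\infty(\xi)+2\ell(\xi)\xi,\ 2\ell(\xi)\sqrt{1-\|\xi\|^2}\Big)+O(R^{-1}).\end{gathered}\tag{19}$$

In particular, $\|\nabla g\|\le C/R$ and $\lambda\le C/R^2$ on $\{z>0\}$.

*Step 1: If $L\le L_\infty$, then the iterates are bounded.* Suppose not. Since the steps are bounded, there is a subsequence along which $R_k\to\infty$, $\|p_{k+1}\|>\|p_k\|$, and $\xi_k\to\xi$. By (19), $g_\infty(\xi)=L\le L_\infty$. Thus $\xi$ minimizes $g_\infty$ over the ball, and so $\ell(\xi)\ge0$. Now (18) and (19) give $\nabla g(p_k)^Tp_k\ge c/(2R_k)$ for large $k$ in the subsequence. Hence

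$$\|p_{k+1}\|^2-\|p_k\|^2\le-\eta c/R_k+O(R_k^{-2})<0,$$

which is a contradiction.

*Step 2: There is a $\delta>0$ such that every iterate with $R\|\nabla g\|\le\delta$ has $R^2\lambda\le-\delta$.* Otherwise, there is a sequence of iterates with $R\|\nabla g\|\to0$ and $\liminf R^2\lambda\ge0$. By (18), it has no bounded subsequence. By (19), any limit point $\xi$ of its directions satisfies

$$\nabla g_\infty(\xi)+2\ell(\xi)\xi=0,\qquad\ell(\xi)\ge0,\qquad\ell(\xi)(1-\|\xi\|^2)=0.$$

These are sufficient optimality conditions for minimizing the convex function $g_\infty$ over the ball. Thus $L=g_\infty(\xi)=L_\infty$, and Step 1 implies that the iterates are bounded, which is a contradiction.

*Step 3: The extra coordinate grows too fast.* We claim that for every $k$,

$$\log\frac{z_{k+1}}{z_k}\ge\frac{c'}{R_k^2}-C'\|\nabla g(p_k)\|^2.\tag{20}$$

If $R_k\|\nabla g(p_k)\|\le\delta$, this follows from Step 2. Otherwise, it follows from $\log(1-2\eta\lambda(p_k))\ge-4\eta C/R_k^2$ and $R_k^{-2}\le\delta^{-2}\|\nabla g(p_k)\|^2$.

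Since the gradients are square-summable, the Cauchy–Schwarz inequality gives $R_k=o(\sqrt k)$. Summing (20) then yields $\log z_k/\log k\to\infty$. This contradicts $z_k\le R_k$. Hence $L=0$.

Finally, suppose that the rank condition holds. Computing $d_i^2-(\rho_i-\beta)^2$ in two ways gives

$$e_i(e_i+2\rho_i-2\beta)=-2a_i^Tx+2\rho_i\beta+\theta,\qquad\theta:=\|x\|^2+z^2-(z^\star)^2-\beta^2.$$

Therefore, $\|(x,\beta,\theta)\|\le C\|e\|(1+|\beta|)$. Since $e\to0$, we conclude that $x,\beta,\theta\to0$, and hence $z^2\to(z^\star)^2$. ∎

**Proof of Proposition 1:** We may assume that $N>0$. Write $\Delta=x-x^\star$ and $E=\sqrt{g(p)}$. By (2), we have $\alpha\|\Delta\|\le\sqrt{g(x,0)}\le E+|z|$, which gives the first inequality in (6).

Fix $i$. By (17), every $e_j$ lies in $[e_i-2d_i,\,2N]$. Averaging $(e_j-e_i+2d_i)(2N-e_j)\ge0$ over $j$ gives $E^2\le2N(2d_i-e_i)$. Since $z^2\le Nd_i$, we obtain

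$$\alpha^2N^2\le2E^2+8z^2\le N(16d_i-4e_i),$$

which is the second inequality in (6).

For (7), note that $|d_i-\rho_i|\le N\le d_i+\rho_i$. Hence,

$$E^2=\langle(d-\rho)^2\rangle-\beta^2\le\Phi,\qquad\kappa_i\ge\frac{d_i+\rho_i}{d_i}\Big(1-\frac{|\beta|}N\Big)\ge\frac\Phi{2N^2}.\tag{21}$$

If $Q\le z^2/2$, then $E^2\le3z^2/2$, and (6) gives $\alpha N\le4|z|$. Thus $\mu(z^2-Q)\ge\mu z^2/2\ge\nu N^2$, as required.

Now, suppose that $Q>z^2/2$. Then $E^2<3Q$, and (6) gives

$$\alpha^2N^2\le(\sqrt3+2\sqrt2)^2Q\le21Q.\tag{22}$$

We extend the path (3), with $b-b^\star=\beta$, beyond $p$ until it returns to the hyperplane $z=0$. This happens at $s=1+z^2/Q\in[1,3)$. Let $d'=d(x^\star+s\Delta,0)$ and $e'=d'-\rho+s\beta$. The polynomial identity (15) remains valid and reads

$$e_i'(d_i'+\rho_i-s\beta)=s\,e_i(d_i+\rho_i-\beta).$$

Since $N^2=\|\Delta\|^2+(s-1)Q\le s\|\Delta\|^2$, we have $N\le s\|\Delta\|\le d_i'+\rho_i$. It follows that

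$$0\le d_i+\rho_i-\beta\le2\rho_i+2N\le4(d_i'+\rho_i)$$

and

$$d_i'+\rho_i-s\beta\ge(d_i'+\rho_i)\Big(1-\frac{|\beta|}{\|\Delta\|}\Big)\ge(d_i'+\rho_i)\frac Q{2\|\Delta\|^2}.$$

Hence $|e_i'|\le8s|e_i|\,\|\Delta\|^2/Q$. Applying (2) at $x^\star+s\Delta$ gives

$$\alpha s\|\Delta\|\le\operatorname{sd}(e')\le8sE\|\Delta\|^2/Q,$$

so that $E\ge\alpha Q/(8N)$. By (21), (22), and $\Phi\ge Q$,

$$\frac12\langle\kappa e^2\rangle\ge\frac{\alpha^2Q^3}{256N^4}\ge\frac{\alpha^6Q}{256\cdot441}\ge2\mu Q.$$

The left-hand side of (7) is therefore at least $\mu Q\ge\nu N^2$. ∎

**Proof of Theorem 3:** Let $\tilde w=w-\langle w\rangle$ and $W=\|\tilde w\|_\infty\le2\|w\|_\infty$. Set $\hat e=e-\tilde w$, so that $f=\langle\hat e^2\rangle$ and $\langle\hat e\rangle=0$. Let $p$ be a local minimizer of $F$. For part 1, we may assume that $N>16W/\alpha^2$.

We first show that $p$ is not an anchor. By (6), every index with $d_i=0$ has $e_i<-4W$, and hence $\hat e_i<0$. If such an index exists, then

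$$F(x,\zeta)=F(x,0)+2|\zeta|\,\langle\hat e\,\mathbf 1_{\{d=0\}}\rangle+O(\zeta^2)$$

is smaller than $F(x,0)$ for small $\zeta\ne0$, which contradicts local minimality.

Thus $F$ is smooth in $(x,z^2)$ near $p$. Moving toward $p^\star$ and increasing $z^2$ are both feasible, so $\nabla F(p)^T(p-p^\star)\le0$ and $\langle\hat e/d\rangle+\mu\ge0$. Using (5) with $\phi=\hat e$, we get

$$\langle\kappa e\hat e\rangle+\mu(z^2-Q)=\nabla F(p)^T(p-p^\star)-\Phi\big(\langle\hat e/d\rangle+\mu\big)\le0.\tag{23}$$

If $|e_i|>2W$, then $e_i\hat e_i\ge e_i^2/2$. If $|e_i|\le2W$, then $e_i\hat e_i\ge(e_i^2-W^2)/2$. In the latter case, (6) gives $d_i\ge\alpha^2N/32$, so that $\kappa_i\le2+2N/d_i\le66/\alpha^2$. Combining these bounds with (7) and (23) yields $\nu N^2\le33W^2/\alpha^2$. Hence

$$N\le\frac{33W}{\alpha^2\sqrt\mu}\le K\|w\|_\infty,$$

which proves part 1.

For part 2, let $\rho_{\min}=\min_i\rho_i$, and let $B$ be the closed ball around $p^\star$ of radius $\mu\rho_{\min}/20$. By part 1, $B$ contains every local minimizer. Let $U$ be the matrix with rows $u_i^T$. On $B$, we have

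$$\tfrac12h^T\nabla^2F\,h=\operatorname{sd}(Uh)^2+\mu h_z^2+\Big\langle\frac{\hat e}d\big(\|h\|^2-(Uh)^2\big)\Big\rangle,\qquad h=(h_x,h_z).$$

At $p^\star$, (2) gives $\operatorname{sd}(Uh)\ge\alpha\|h_x\|\ge\sqrt\mu\|h_x\|$. On $B$, each $u_i$ differs from its value at $p^\star$ by at most $2N/\rho_{\min}\le\sqrt\mu/2$. The first two terms therefore sum to at least $\mu\|h\|^2/4$. Moreover, $d_i\ge\rho_{\min}/2$ and $\langle|\hat e|\rangle\le N+\|w\|_\infty\le\mu\rho_{\min}/10$, so the last term is at least $-\mu\|h\|^2/5$.

Hence $F$ is strongly convex on $B$ and has at most one local minimizer on $\mathcal X\times\mathbb R$. It has a global minimizer, since $\mathcal X$ is compact and $F\ge\mu z^2$. As $F$ is even in $z$, this unique minimizer has $z=0$. It is therefore $(\hat x,0)$, where $\hat x$ is the unique minimizer of $f(\cdot,0)$ over $\mathcal X$. ∎
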